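# Alternating Minimization for the Single Reverse Polar Problem: Sharp Iteration Bounds under a Uniform Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A feasible point of the Single Reverse Polar problem, $\min\{f(x)+g(w) \mid x\in\Omega,\ w\in\Gamma,\ wx\ge\alpha\}$ with $x,w\in\mathbb R^n$, can be improved by minimizing over $x$ and $w$ in turn. For bounded convex data and under a uniform constraint qualification, we determine the worst-case order of the number of rounds that gain at least $\varepsilon$. Let $d=n-1$ if $\alpha\neq0$ and $d=n-2$ if $\alpha=0$. The number is bounded for $d\le0$, and it has order $\varepsilon^{-1/2}$ for $d=1$, order $\varepsilon^{-1}/\log^2(1/\varepsilon)$ for $d=2$, and order $\varepsilon^{-1}$ for $d\ge3$. The squared logarithm comes from a sharp packing theorem for ordered points in the plane. The same three orders are sharp for the DC algorithm in $d$ variables when its iterates and subgradients are bounded.

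**Keywords:** *Single reverse polar problems, alternating minimization, DC algorithm, iteration complexity*

**AMS Subject Classification:** *90C26, 90C60, 52C15*

## 1 Introduction

Global algorithms for nonconvex programs usually combine an expensive optimality test with a cheap local search. The Single Reverse Polar problem (SRP) of Bigi, Frangioni and Zhang [1] has an obvious local search. Its two blocks of variables are linked only by the constraint $wx\ge\alpha$, so fixing either block leaves a convex program. It is suggested in [1, Section 5.5] to alternate between the two blocks for as long as the objective improves.

In this paper we ask how long this can go on. For a bounded objective, at most $O(1/\varepsilon)$ rounds can each gain $\varepsilon$. We determine the true worst-case order for bounded data, assuming that the two one-block qualifications of [1, Theorem 3.1] hold along the run with a fixed margin.

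| $\alpha=\pm1$ | $\alpha=0$ | rounds gaining at least $\varepsilon$ |
|---|---|---|
| $n=1$ | $n\le2$ | $O(1)$ |
| $n=2$ | $n=3$ | $\Theta(\varepsilon^{-1/2})$ |
| $n=3$ | $n=4$ | $\Theta(\varepsilon^{-1}/\log^2(1/\varepsilon))$ |
| $n\ge4$ | $n\ge5$ | $\Theta(\varepsilon^{-1})$ |

The upper bounds require neither smoothness nor a tie-breaking rule. The lower bounds hold for strongly convex objectives on balls. Without the qualification, order $1/\varepsilon$ already occurs for $n=2$.

Alternating schemes for bilinear and biconvex programs are classical [2–4], and their theory mostly concerns the properties of limit points. The closest quantitative results we know are those for the DC algorithm (DCA) [5]. Dimension-free rates are proved in [6, 7], together with univariate examples showing tightness. In those examples the distance travelled by the iterates grows without bound as the tolerance decreases. We show that, for bounded iterates and subgradients, the $O(1/\varepsilon)$ count can be improved exactly in dimensions one and two, and we determine by how much. Ordinary packing arguments, such as the one used for a DC cutting plane method in [8], give bounds of order $\varepsilon^{-d/2}$ and so yield no improvement for $d=2$.

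The special role of the plane is familiar in analysis. It appears in Whitney's example [9], in the study of Hölder functions on Jordan arcs [10], and in Sard's theorem for $C^{1,1}$ and DC functions of two variables [11, 12]. Theorem 3.1 below is a finite, quantitative relative of these results, at the exponent where entropy estimates of the type in [13] give no power saving. We have not found its logarithmic factor in the literature.

Section 2 describes the geometry of the iterates. Section 3 solves the resulting packing problem. Section 4 derives the iteration bounds for SRP, Section 5 does the same for DCA, and Section 6 concludes.

## 2 The Alternating Scheme

We consider

$$(SRP)\qquad \min\{f(x)+g(w)\ \mid\ x\in\Omega,\ w\in\Gamma,\ wx\ge\alpha\},$$

where $wx$ is the scalar product and, after scaling, $\alpha\in\{-1,0,1\}$. The sets $\Omega,\Gamma\subset\mathbb R^n$ are convex bodies contained in the Euclidean ball of radius $R$ about the origin. The functions $f$ and $g$ are convex and lower semicontinuous, and their oscillations on $\Omega$ and $\Gamma$, respectively, are at most $V$. The constraint $wx\ge\alpha$ is called *essential* if deleting it lowers the optimal value. This is assumed in [1], and it holds in all our examples.

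**Algorithm 1** Alternating scheme

0. Take a feasible pair $(x^0,w^0)$; set $k=0$.
1. Select $x^{k+1}\in\operatorname{argmin}\{f(x)\mid x\in\Omega,\ w^kx\ge\alpha\}$.
2. Select $w^{k+1}\in\operatorname{argmin}\{g(w)\mid w\in\Gamma,\ wx^{k+1}\ge\alpha\}$.
3. If either step gave no improvement, stop; else set $k=k+1$ and goto 1.

One may skip the stopping test in the first round; this changes the counts below by at most one.

A *run* is a sequence $(x^k,w^k)$, $0\le k\le K$, generated by steps 1 and 2, along which both $f$ and $g$ strictly decrease. Our bounds do not depend on $K$, so they also cover infinite executions. We write $\gamma^k=f(x^k)+g(w^k)$ and

$$T(\varepsilon)=\#\{k<K\ \mid\ \gamma^k-\gamma^{k+1}\ge\varepsilon\}.$$

The indices $1,\dots,K-2$ are called *inner*.

**Lemma 2.1** *For inner indices $i$ and $j$, we have $w^ix^j=\alpha$ if $j\in\{i,i+1\}$, and $w^ix^j<\alpha$ otherwise.*

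*Proof.* If $j\ge i+2$, then $f(x^j)<f(x^{i+1})$, so $x^j$ is infeasible for the problem defining $x^{i+1}$. If $j<i$, then $g(w^i)<g(w^j)$, so $w^i$ is infeasible for the problem defining $w^j$. This proves the strict inequalities.

If $w^ix^{i+1}>\alpha$, a short move from $x^{i+1}$ towards $x^{i+2}$ preserves feasibility and lowers $f$, which is impossible. Moving from $w^i$ towards $w^{i+1}$ shows likewise that $w^ix^i=\alpha$. □

Thus the inner iterates $x^j$ follow an edge path on the boundary of their own convex hull. One consequence is an analogue of the finite convergence of DCA on polyhedral programs [5].

**Proposition 2.1** *If $E=\{(x,t)\mid x\in\Omega,\ f(x)\le t\}$ is a polyhedron with $m$ faces, then every run has $K\le m+2$.*

*Proof.* Otherwise there are inner indices $j<i$ such that $(x^j,f(x^j))$ and $(x^i,f(x^i))$ lie in the relative interior of the same face of $E$. For small $\tau>0$, the point $x=x^i+\tau(x^i-x^j)$ then belongs to $\Omega$ and satisfies $f(x)<f(x^i)$. Lemma 2.1 gives $w^{i-1}x\ge\alpha$, contradicting the choice of $x^i$. □

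To quantify Lemma 2.1, we call a run *$\sigma$-qualified*, for $\sigma>0$, if

$$\max_{x\in\Omega}w^kx\ge\alpha+\sigma,\qquad \max_{w\in\Gamma}wx^k\ge\alpha+\sigma\qquad\text{for all inner }k. \tag{1}$$

These are conditions (14) and (15) of [1], imposed at the iterates with margin $\sigma$. They hold automatically with $\sigma=1$ if $\alpha=-1$ and $0\in\Omega\cap\Gamma$. They hold with $\sigma=r/R$ if $\alpha\ne0$ and the iterates stay at distance at least $r$ from $\partial\Omega$ and $\partial\Gamma$, since $|w^kx^k|=1$ forces $\|x^k\|,\|w^k\|\ge1/R$.

**Lemma 2.2** *In a $\sigma$-qualified run, any inner indices $i<j$ satisfy*

$$(\alpha-w^ix^j)+(\alpha-w^jx^i)\ \ge\ \frac{\sigma}{V}\,(\gamma^{i+1}-\gamma^j).$$

*Proof.* Let $e=\alpha-w^ix^j\ge0$, and take $x'\in\Omega$ with $w^ix'\ge\alpha+\sigma$. For $\theta=e/(e+\sigma)$, the point $(1-\theta)x^j+\theta x'$ is feasible for the problem defining $x^{i+1}$. Hence

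$$f(x^{i+1})-f(x^j)\le\theta V\le (V/\sigma)(\alpha-w^ix^j).$$

In the same way $g(w^i)-g(w^j)\le(V/\sigma)(\alpha-w^jx^i)$. Add the two inequalities and use $g(w^{i+1})<g(w^i)$. □

The left-hand side in Lemma 2.2 equals $(w^i-w^j)(x^i-x^j)$. A run with steady progress must therefore move away from each earlier position at least as fast as the square root of the elapsed time.

## 3 An Ordered Packing Problem

In this section we determine how long such a motion can last in a bounded region. For $s\ge8$, let

$$\Phi_d(s)=\begin{cases}1,& d\le0,\\ \sqrt s,& d=1,\\ s/\log^2 s,& d=2,\\ s,& d\ge3.\end{cases}$$

From now on $c$ and $C$ denote positive absolute constants, whose values may vary.

### 3.1 The Upper Bound

**Theorem 3.1** *Let $d\ge1$ and $s\ge8$. If $z_1,\dots,z_N$ lie in the unit ball of $\mathbb R^d$ and $s\|z_i-z_j\|^2\ge|i-j|$ for all $i,j$, then $N\le C\Phi_d(s)$.*

The idea in the plane is that a configuration of density $\rho$ must spend a fraction of order $\sqrt\rho$ of the area on gaps at each scale, and there are about $\log s$ scales.

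*Proof.* The pair $(1,N)$ gives $N\le4s+1$, which settles $d\ge3$. The points are $s^{-1/2}$-separated, which settles $d=1$.

Let $d=2$. After scaling and translating, we have

$$\|z_i-z_j\|^2\ge|i-j| \tag{2}$$

and all the points lie in $[0,2^J)^2$, where $2\sqrt s<2^J\le4\sqrt s$. A *$k$-square* is a half-open dyadic square of side $2^k$, and $N(Q)$ is the number of points in $Q$.

*Step 1: choice of a square.* Choose $\ell\in\{1,\dots,J\}$ and an $\ell$-square $Q_0$ maximizing $\ell^2N(Q_0)/4^\ell$. Set $N_0=N(Q_0)$ and $\rho=N_0/4^\ell$. Since $N\le\rho\ell^2\,4^J/J^2$, it suffices to bound $\rho\ell^2$ by an absolute constant. By (2) we have $\rho\le3$. We may therefore assume $\ell\ge60$ and $\rho\ell^2\ge1$.

Discard the points outside $Q_0$, keeping the indices of the others. Let $m=\lceil\ell/2\rceil$ and $r=2^m$, and call the $m$-squares in $Q_0$ *cells*. By maximality,

$$\text{every cell contains at most }4\rho r^2\text{ points.} \tag{3}$$

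Define

$$\psi(y)=r+\min_i\|y-z_i\|,\qquad \tau_k=2^k\sqrt\rho/3,\qquad \chi_k=\psi\cdot\mathbf 1_{\{\psi\le\tau_k\}}.$$

The function $\psi$ is 1-Lipschitz. Summing a geometric series gives

$$\sum_k\chi_k(y)/\tau_k\le2\qquad\text{for all }y. \tag{4}$$

Call an integer $k\le\ell$ *admissible* if $\tau_k\ge30r$; this implies $k>m$. Since $\sqrt\rho\ge1/\ell$, there are at least $\ell-m-\log_2(90\ell)\ge\ell/4$ admissible values. Fix one of them, and write $\tau=\tau_k$ and $\chi=\chi_k$.

*Step 2: many pairs have distant indices.* Call an ordered pair $(i,j)$ *far* if $z_i$ and $z_j$ lie in the same $k$-square and $|i-j|\ge\tau^2$. By the Cauchy–Schwarz inequality, at least $N_0^2/4^{\ell-k}=9\tau^2N_0$ ordered pairs share a $k$-square. At most $(2\tau^2+1)N_0\le3\tau^2N_0$ pairs have $|i-j|<\tau^2$. Hence there are at least $6\tau^2N_0$ far pairs.

*Step 3: a far pair is separated by gaps.* Let $(i,j)$ be far, and let $y$ and $y'$ belong to the cells of $z_i$ and $z_j$. We claim that, with respect to arc length,

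$$\int_{[y,y']}\chi\ \ge\ \tau^2/72. \tag{5}$$

Note that $\psi(y),\psi(y')\le3r\le\tau/10$. If $\psi$ reaches $\tau$ on the segment, then $\tau/2\le\psi\le\tau$ on the portion of length $\tau/2$ preceding the first such point, and (5) follows.

Otherwise $\chi=\psi$ on the segment. Starting from $p_0=y$, obtain $p_{a+1}$ by advancing a distance $\psi(p_a)/2$ from $p_a$ towards $y'$. Let $p_b$ be the last of these points on the segment, and let $z_{i(a)}$ be a point of the configuration nearest to $p_a$. For $a<b$, the Lipschitz property gives

$$\|z_{i(a)}-z_{i(a+1)}\|\le3\psi(p_a),\qquad \int_{[p_a,p_{a+1}]}\psi\ \ge\ \psi(p_a)^2/4.$$

Moreover $\|p_b-y'\|<\psi(p_b)/2$, so $\psi(p_b)\le6r$. It follows that $\|z_{i(b)}-z_j\|\le10r$, while $\|z_i-z_{i(0)}\|\le3r$. Applying (2) along the chain $i,i(0),\dots,i(b),j$ yields

$$\tau^2\le|i-j|\le109r^2+36\int_{[y,y']}\chi .$$

Since $\tau\ge30r$, this proves (5).

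*Step 4: averaging.* Every $k$-square $Q$ satisfies the Euclidean segment inequality (cf. [14])

$$\int_Q\int_Q\Big(\int_{[y,y']}\chi\Big)\,dy\,dy'\ \le\ 4\sqrt2\cdot8^k\int_Q\chi. \tag{6}$$

Indeed, each segment has length at most $\sqrt2\cdot2^k$. For $t\ge1/2$, a change of variables gives $\int_Q\chi((1-t)y+ty')\,dy'\le4\int_Q\chi$, and for $t\le1/2$ one integrates in $y$ first.

Integrate (5) over the two cells, and sum over all far pairs. By (3), each $(y,y')$ is counted at most $16\rho^2r^4$ times. Step 2 and (6) therefore give

$$6\tau^2N_0\cdot r^4\cdot\frac{\tau^2}{72}\ \le\ 16\rho^2r^4\cdot4\sqrt2\cdot8^k\int_{Q_0}\chi .$$

Substituting $8^k=27\tau^3\rho^{-3/2}$ and $N_0=\rho4^\ell$, we obtain

$$\int_{Q_0}\chi_k/\tau_k\ \ge\ \sqrt\rho\;4^\ell/30000 .$$

Summing over the admissible $k$ and using (4) gives $\ell\sqrt\rho\le240000$. □

### 3.2 Extremal Paths

The iterates of an algorithm cannot jump at will, so we need extremal sequences with steps of equal length. We use Hilbert's recursion [15], with gaps between the subcubes as in the arcs of Osgood [16] and Whitney [9]. The three-dimensional case is a lattice version of a snowflake embedding [17].

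**Theorem 3.2** *Let $d\in\{1,2,3\}$ and $s\ge8$. There are a positive integer $a\le\sqrt s$ and points $z_0,\dots,z_L\in\mathbb Z^d\cap[0,a]^d$, with $L\ge c\Phi_d(s)$, $z_0=0$ and $z_L=ae_1$, such that consecutive points are at distance 1 and*

$$|i-j|\le360\,\|z_i-z_j\|^2\qquad\text{for all }i,j. \tag{7}$$

*Proof.* For $d=1$ take $z_j=j$ and $a=L=\lfloor\sqrt s\rfloor$.

For $d=2,3$ we use the following vectors $p_1,\dots,p_{2^d}$ and $q_0,\dots,q_{2^d}$, written as strings of coordinates.

| $d$ | $p_i$ | $q_i$ |
|---|---|---|
| 2 | 00, 01, 11, 10 | 00, 01, 11, 21, 20 |
| 3 | 000, 010, 011, 001, 101, 111, 110, 100 | 000, 010, 011, 012, 112, 212, 211, 210, 200 |

Consecutive $p_i$ differ in one coordinate, and $[q_{i-1},q_i]$ is an edge of the cube $p_i+[0,1]^d$.

We build lattice paths $P_k\subset[0,a_k]^d$, with $L_k$ steps, from $0$ to $a_ke_1$. The path $P_0$ is a single step, so $a_0=L_0=1$. Given $P_k$, let $b_k=\lceil2^{dk/2}\rceil$. In each cube

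$$B_i=(a_k+b_k)p_i+[0,a_k]^d$$

use a symmetry of the cube to place a copy of $P_k$ going from $a_kq_{i-1}+b_kp_i$ to $a_kq_i+b_kp_i$. Join consecutive copies by the straight *connectors* from $a_kq_i+b_kp_i$ to $a_kq_i+b_kp_{i+1}$. This defines $P_{k+1}$, with

$$a_{k+1}=2a_k+b_k,\qquad L_{k+1}=2^dL_k+(2^d-1)b_k .$$

Since $b_k\le2\cdot2^{dk/2}$, we get $2^{dk}\le L_k\le5\cdot2^{dk}$. Also $a_0=b_0$, and $a_k\ge b_{k-1}\ge b_k/3$ for $k\ge1$. Thus

$$L_{k+1}\le40\,b_k^2\le360\min\{a_k,b_k\}^2. \tag{8}$$

We prove (7) by induction, calling the copies and the connectors *pieces*. It holds within each piece. Suppose that $z_i$ and $z_j$ lie in consecutive pieces with common endpoint $z_m$. A connector leaves its cube along an outer normal, so

$$\|z_i-z_j\|^2\ge\|z_i-z_m\|^2+\|z_m-z_j\|^2,$$

and (7) follows by addition.

By (8), it remains to show that nonconsecutive pieces are at distance at least $\min\{a_k,b_k\}$. Associate with each copy the vertex $p_i$ of $[0,1]^d$, and with each connector the edge $[p_i,p_{i+1}]$. If two such faces are disjoint, some coordinate is 0 on one and 1 on the other, so the pieces are at least $b_k$ apart. The only other case is that of two connectors attached to the same $B_i$. Their metric projections onto $B_i$ are distinct corners, so they are at least $a_k$ apart.

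Finally, $a_k=(k+2)2^{k-1}$ for $d=2$, and $a_k\le3\cdot8^{k/2}$ for $d=3$. The largest $k$ with $a_k\le\sqrt s$ therefore satisfies $L_k\ge2^{dk}\ge c\Phi_d(s)$. □

## 4 Iteration Bounds for the Alternating Scheme

Throughout this section, $d=n-1$ if $\alpha=\pm1$ and $d=n-2$ if $\alpha=0$.

### 4.1 The Upper Bound

The iterates have $2n$ coordinates, but Lemma 2.1 leaves them only $d$ degrees of freedom. We show this with a homogeneous version of Minty's parametrization [18].

**Theorem 4.1** *If $s=V(1+R^2)/(\sigma\varepsilon)\ge8$, then every $\sigma$-qualified run satisfies $T(\varepsilon)\le C\Phi_d(s)$.*

*Proof.* List the inner indices $k$ with $\gamma^k-\gamma^{k+1}\ge\varepsilon$, and keep the first, the third, and so on. This gives $k_1<\dots<k_N$ with $T(\varepsilon)\le2N+2$ and

$$\gamma^{k_p+1}-\gamma^{k_q}\ge(q-p)\varepsilon\qquad\text{for }p<q. \tag{9}$$

If $\alpha\neq0$, let $X_p$ and $W_p$ be the unit vectors in the directions of $(x^{k_p},1)$ and $(-w^{k_p},\alpha)$. If $\alpha=0$, use instead $x^{k_p}$ and $-w^{k_p}$, which are nonzero by (1). In both cases $X_p,W_p\in\mathbb R^{d+2}$, and the vectors being normalized have norm at most $\sqrt{1+R^2}$. Lemmas 2.1 and 2.2 and (9) give

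$$W_pX_p=0,\qquad W_pX_q\ge0,\qquad W_pX_q+W_qX_p\ge|p-q|/s. \tag{10}$$

If $d=-1$, the first relation is impossible, so $N=0$. Assume $d\ge0$.

Set $Z_p=X_p-W_p$. Write $\Delta X=X_p-X_q$, and similarly $\Delta W$ and $\Delta Z$. By (10),

$$\|\Delta Z\|^2\ge\|\Delta X\|^2+\|\Delta W\|^2+2|p-q|/s. \tag{11}$$

As $\|Z_p\|=\sqrt2$, this gives $N\le4s+1$, which settles $d\ge3$.

For $d\le2$, partition the indices into at most $C$ classes, in each of which both the $X_p$ and the $W_p$ form sets of diameter at most $1/4$. Fix a class and a member $o$ of it. Let $\Pi$ be the orthogonal projection onto the $d$-dimensional complement of the orthonormal pair $X_o,W_o$. For $p,q$ in the class,

$$X_p\Delta X\ge0\ge X_q\Delta X,\qquad W_q\Delta X\ge0\ge W_p\Delta X .$$

The diameter bounds then imply that $|X_o\Delta X|$ and $|W_o\Delta X|$ are at most $\|\Delta X\|/4$. The same argument applies to $\Delta W$. Each of the two coordinates of $\Delta Z$ removed by $\Pi$ thus has square at most

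$$(\|\Delta X\|+\|\Delta W\|)^2/16\le\|\Delta Z\|^2/8.$$

Together with (11), this gives

$$\|\Pi\Delta Z\|^2\ge\tfrac34\|\Delta Z\|^2\ge|p-q|/s .$$

If $d=0$, the class is therefore a singleton. Otherwise note that $\|\Pi Z_p\|\le\|Z_p-Z_o\|\le1/2$, and that renumbering the class consecutively does not increase index differences. Theorem 3.1 bounds its size by $C\Phi_d(s)$. □

### 4.2 The Lower Bound

We now turn the paths of Theorem 3.2 into runs. The vertices of a path provide the points $x^k$, and the midpoints of its edges provide the points $w^k$. The objectives are obtained by convex interpolation, a standard device in worst-case analysis [19].

**Theorem 4.2** *Let $d\ge1$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant. There is an instance of (SRP) with the following properties:*

*(i) $\Omega=\Gamma$ is the ball of radius 3 about the origin, $V=8$, and the constraint is essential;*

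*(ii) $f$ and $g$ are strongly convex and Lipschitz on this ball, with absolute constants;*

*(iii) there is a 1-qualified run of at least $c\Phi_d(1/\varepsilon)$ rounds, in which all block minimizers are unique and every round gains at least $\varepsilon$.*

*Proof.* Take the path of Theorem 3.2 in dimension $\min\{d,3\}$, with $s=1/(11520\,\varepsilon)$, and regard it as a path in $\mathbb R^d$. Let $\bar z$ be the centre of its cube, and set

$$h=\frac1{4a},\qquad u_j=2h(z_j-\bar z),\qquad v_k=\frac{u_k+u_{k+1}}2,$$

$$\eta=\frac{h^2}{1440},\qquad t_j=\eta(L-j),\qquad\kappa=10^{-6},$$

for $0\le j\le L$ and $0\le k<L$. All the $u_j$ and $v_k$ have norm at most $1/2$. By (7),

$$|t_i-t_j|\le\|u_i-u_j\|^2/16, \tag{12}$$

and in particular $0\le t_j\le1/64$.

*The iterates.* For $\|u\|,\|v\|\le1/2$, let $\mu(v)=1+\alpha(\|v\|^2-h^2)\in[3/4,5/4]$, and define

$$x(u)=(u,\ \|u\|^2-\alpha),\qquad w(v)=(2v,\ -1)/\mu(v)\qquad\text{if }\alpha=\pm1,$$

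$$x(u)=(u,\ \|u\|^2,\ 1),\qquad w(v)=(2v,\ -1,\ h^2-\|v\|^2)\qquad\text{if }\alpha=0.$$

These maps take values in $\mathbb R^n$ with norms in $[3/4,2]$. They are 6-Lipschitz, and

$$\alpha-w(v)x(u)=\frac{\|u-v\|^2-h^2}{\mu(v)}. \tag{13}$$

Put $x^j=x(u_j)$ and $w^k=w(v_k)$, so that $w^kx^k=w^kx^{k+1}=\alpha$. We claim that, whenever the terms are defined,

$$t_{k+1}+w^kx^j-\alpha+\kappa\|x^j-x^{k+1}\|^2\le t_j, \tag{14}$$

$$t_j+w^kx^j-\alpha+\kappa\|w^k-w^j\|^2\le t_k. \tag{15}$$

There is equality in (14) for $j=k+1$, and in (15) for $j=k$. Both (14) for $j=k$ and (15) for $j=k+1$ follow from $144\kappa h^2\le\eta$.

Let $j\notin\{k,k+1\}$ and $r=\|u_j-v_k\|$. By (7), $z_j$ is a lattice point other than $z_k$ and $z_{k+1}$. Hence $r^2\ge5h^2$, and (13) gives $\alpha-w^kx^j\ge r^2/2$. The distances $\|u_j-u_k\|$, $\|u_j-u_{k+1}\|$ and $\|v_j-v_k\|$ are at most $r+h\le2r$. By (12), both $|t_j-t_k|$ and $|t_j-t_{k+1}|$ are therefore at most $r^2/4$. The terms containing $\kappa$ are at most $144\kappa r^2\le r^2/4$. This proves (14) and (15).

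*The objectives.* Let $\bar x=(0,1-\alpha)$ if $\alpha=\pm1$, let $\bar x=(0,1,1)$ if $\alpha=0$, and let $\bar w=-\bar x$. Direct substitution shows that

$$\bar w\bar x<\alpha,\qquad w^k\bar x\le\alpha-\tfrac12,\qquad\bar wx^j\le\alpha-\tfrac12. \tag{16}$$

Define

$$f(x)=\max\Big\{-\tfrac14+\kappa\|x-\bar x\|^2,\ \max_{0\le k<L}\big[t_{k+1}+w^kx-\alpha+\kappa\|x-x^{k+1}\|^2\big]\Big\},$$

$$g(w)=\max\Big\{-\tfrac14+\kappa\|w-\bar w\|^2,\ \max_{0\le j<L}\big[t_j+wx^j-\alpha+\kappa\|w-w^j\|^2\big]\Big\}.$$

Both functions are strongly convex with modulus $2\kappa$. On the ball of radius 3 they are 3-Lipschitz and have oscillation at most 8. By (16), $f(\bar x)=g(\bar w)=-1/4$. Thus $(\bar x,\bar w)$ is the unique minimizer of $f+g$, and it violates the constraint. This proves (i) and (ii).

*The run.* By (14) and (15), $f(x^j)=t_j$ for $j\ge1$ and $g(w^k)=t_k$ for $k<L$. If $w^kx\ge\alpha$, then

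$$f(x)\ge t_{k+1}+\kappa\|x-x^{k+1}\|^2,$$

so $x^{k+1}$ is the unique minimizer at step 1. Likewise $w^{k+1}$ is the unique minimizer at step 2, for $k+1<L$.

Started at $(x^1,w^1)$, Algorithm 1 therefore performs $L-2$ rounds, each gaining

$$2\eta=1/(11520\,a^2)\ge\varepsilon.$$

The run is 1-qualified, because the maxima in (1) are at least $9/4$. Finally, $L-2\ge c\Phi_d(1/\varepsilon)$ if $\varepsilon_0$ is small enough. □

The qualification cannot be dropped from Theorem 4.1, even for linear objectives.

**Example 4.1** Let $n=2$ and $\alpha=1$. Define $x^j$ and $w^k$ as above from the straight path $z_j=j$, with $a=L\ge4$. Take

$$\Omega=\operatorname{conv}\{x^0,\dots,x^L\},\quad f(x)=-x_1,\qquad\Gamma=\operatorname{conv}\{w^0,\dots,w^{L-2}\},\quad g(w)=-w_1.$$

The first coordinates of $x^k$ and $w^k$ strictly increase with $k$. By (13), the feasible sets at steps 1 and 2 are the segments $[x^k,x^{k+1}]$ and $[w^k,w^{k+1}]$. Hence $(x^k,w^k)$, $0\le k\le L-2$, is a run, and each round gains at least $\varepsilon=1/(2L)$. The constraint is essential, since $w^{L-2}x^L<1$. Here $R$ and $V$ are bounded independently of $L$ and $d=1$, yet $T(\varepsilon)=1/(2\varepsilon)-2$.

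## 5 Iteration Bounds for the DC Algorithm

Let $F_1$ and $F_2$ be closed proper convex functions on $\mathbb R^d$, $d\ge1$. Starting from $x^0\in\operatorname{dom}F_1$, DCA selects

$$y^k\in\partial F_2(x^k),\qquad x^{k+1}\in\operatorname{argmin}_x\{F_1(x)-y^kx\}.$$

The values $\gamma^k=F_1(x^k)-F_2(x^k)$ are nonincreasing [5].

**Theorem 5.1** *If $\|x^k\|\le R$ and $\|y^k\|\le G$ for all $k$, and $RG/\varepsilon\ge8$, then at most $C\Phi_d(RG/\varepsilon)$ steps of DCA gain at least $\varepsilon$. Conversely, for $0<\varepsilon\le\varepsilon_0$ there are real-valued convex $F_1,F_2$ and a starting point for which the first $c\Phi_d(1/\varepsilon)$ steps are uniquely determined, satisfy these bounds with $R=G=1$, and each gain at least $\varepsilon$.*

*Proof.* For $i<j$, add the subgradient inequalities

$$\begin{aligned}
F_1(x^j)&\ge F_1(x^{i+1})+y^i(x^j-x^{i+1}),\\
F_2(x^{i+1})&\ge F_2(x^i)+y^i(x^{i+1}-x^i),\\
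F_2(x^i)&\ge F_2(x^j)+y^j(x^i-x^j).
\end{aligned}$$

This gives $(y^i-y^j)(x^i-x^j)\ge\gamma^{i+1}-\gamma^j$. The points $Z_k=(x^k/R+y^k/G)/2$ lie in the unit ball, and therefore satisfy

$$RG\,\|Z_i-Z_j\|^2\ge(y^i-y^j)(x^i-x^j)\ge\gamma^{i+1}-\gamma^j.$$

Keep every second step that gains at least $\varepsilon$, as in (9), and apply Theorem 3.1.

For the converse, use the notation of the proof of Theorem 4.2. The functions $\ell_k(x)=\|x\|^2-\|x-v_k\|^2+h^2$ are affine. Set

$$F_1(x)=\max_{0\le k<L}\big[\ell_k(x)+t_{k+1}+\kappa\|x-u_{k+1}\|^2\big],\qquad F_2(x)=\max_{0\le k<L}\big[\ell_k(x)-t_k\big].$$

We have $\ell_k(u_j)=\|u_j\|^2$ for $j\in\{k,k+1\}$, and $\ell_k(u_j)\le\|u_j\|^2-\frac45\|u_j-v_k\|^2$ otherwise. For $1\le j<L$, the estimates used for (14) then give

$$F_1(u_j)=\|u_j\|^2+t_j,\qquad F_2(u_j)=\|u_j\|^2-t_j,$$

and $k=j$ is the only active index in $F_2(u_j)$. Thus $\partial F_2(u_j)=\{2v_j\}$. For $j\le L-2$, we have

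$$F_1(x)-\ell_j(x)\ge t_{j+1}+\kappa\|x-u_{j+1}\|^2,$$

with equality at $u_{j+1}$. Hence DCA started at $u_1$ visits $u_2,\dots,u_{L-1}$, and gains $2\eta\ge\varepsilon$ at each step. □

## 6 Conclusions

For bounded data and uniformly qualified runs, we have determined the worst-case number of significant rounds of the alternating scheme for (SRP) in every dimension. The count depends on the number $d$ of degrees of freedom that the reverse polar constraint leaves to the iterates, which is one less in the complementarity case $\alpha=0$. The elementary $O(1/\varepsilon)$ estimate is sharp exactly when $d\ge3$, and for $d=2$ it is too large by a factor of order $\log^2(1/\varepsilon)$. The same holds for DCA with bounded iterates and subgradients.

The hard instances depend on $\varepsilon$, so the lower bounds are worst-case statements over a class of problems. They concern the local search only, and do not count the calls to the global optimality oracle in the algorithms of [1].
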